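# Least favourable covariance matrices for weighted tests in the high dimensional $k$ sample Behrens–Fisher problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares tests for the equality of $k$ high dimensional means differ in how they weight the groups. We study the lowest asymptotic relative efficiency of one weighting to another, over all means and all covariance matrices. For the tests of Cao, Park and He and of Hu et al., multiples of the identity are least favourable, which gives the exact answer for every design. They are least favourable for all weightings when $k\le4$, but not when $k=5$. With many groups, a test can be 99% efficient whenever the covariance matrices commute and 1% efficient for some that do not. Moreover, no algorithm can distinguish a worst-case efficiency above 99% from one below 1%. Nevertheless, we construct data-driven weights whose efficiency is at least $1/(k-1)$ against every weighting, and show that this constant is best possible.

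## 1 Introduction

When the dimension $p$ exceeds the sample size, the sample covariance matrix is singular, and tests on means are usually built from Euclidean distances. Bai and Saranadasa (1996) and Chen and Qin (2010) treated two samples, and Schott (2007) treated $k$ samples with a common covariance matrix. In the $k$ sample Behrens–Fisher (BF) problem, group $l$ has mean $\mu_l$ and its own unknown covariance matrix $\Sigma_l$, and one tests
$$H_0:\ \mu_1=\cdots=\mu_k .$$
The statistic $T_H$ of Hu et al. (2017) weights all groups equally, while the statistic $T$ of Cao, Park and He (2017) weights them by their sample sizes. Zhou, Guo and Zhang (2017) give related statistics for general linear hypotheses. Recent two sample work, such as Wang (2026), weights directions in $\mathbb R^p$ rather than groups.

Cao, Park and He analysed the asymptotic relative efficiency (ARE) of $T$ to $T_H$ for two families of means, assuming $\Sigma_1=\cdots=\Sigma_k$. This assumption removes the defining feature of the BF problem. In the spirit of Hodges and Lehmann (1956), we ask: *how low can the ARE of one weighting to another be, and which covariance matrices make it so?* We know of no earlier treatment of this question.

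The covariance matrices enter through the traces $\operatorname{tr}(\Sigma_l\Sigma_s)$. Matrices of such traces form the completely positive semidefinite cone of Laurent and Piovesan (2015). Sikora and Varvitsiotis (2017) linked this cone to quantum correlations, for which Ji et al. (2020) and Fu, Miller and Slofstra (2021) proved undecidability theorems. We claim no novelty for the hardness of the cone itself. We show that this hardness is absent when $T$ is compared with $T_H$, that it appears for other weightings, and that it can be amplified to almost the whole range of efficiencies.

Section 2 fixes the notation, model and assumptions, and Section 3 states the results. Section 4 compares $T$ and $T_H$ in closed form, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Let $e_l$ be the coordinate vectors, $\mathbf 1$ the vector of ones, and $H=I-k^{-1}\mathbf 1\mathbf 1^T$. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, $A\circ B$ is the entrywise product, and $A\preceq B$ means that $B-A$ is positive semidefinite (psd). A symmetric matrix $N$ is *copositive* if $x^TNx\ge0$ for all $x\ge0$.

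Let $\mathcal K_k$ be the closure of the set of matrices $(\operatorname{tr}Y_lY_s)_{l,s\le k}$, where the $Y_l$ are real psd matrices of any common order. Each $G\in\mathcal K_k$ is psd and has nonnegative entries. Put
$$\langle A,B\rangle_G=\sum_{l,s}A_{ls}B_{ls}G_{ls},\qquad \|A\|_G^2=\langle A,A\rangle_G .$$
This seminorm satisfies
$$\|A\|_G^2\ge\sum_lA_{ll}^2G_{ll},\qquad\qquad 0\preceq A\preceq B\ \Rightarrow\ \|A\|_G\le\|B\|_G. \tag{1}$$
The second property holds because $\langle B-A,(B+A)\circ G\rangle\ge0$ by the Schur product theorem.

### 2.2 Model

We observe $X_{li}=\mu_l+\Gamma_lZ_{li}$ for $i\le n_l$ and $l\le k$, where $\Sigma_l=\Gamma_l\Gamma_l^T$ is positive definite. The $Z_{li}$ are identically distributed within each group. All their coordinates are independent, with mean zero, variance one and uniformly bounded fourth moments. Write $n=\sum_ln_l$ and $\tau=\operatorname{tr}\{(\sum_l\Sigma_l)^2\}$.

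### 2.3 Assumptions

As $n,p\to\infty$ with $k$ fixed, we use the conditions of Cao, Park and He. For all $l,s$:

- (A1) $n_l/n\to\lambda_l\in(0,1)$;
- (A2) $(\mu_l-\mu_s)^T\Sigma_l(\mu_l-\mu_s)=o(\tau/n)$;
- (A3) $\operatorname{tr}\Sigma_l^4=o(\tau^2)$.

## 3 Main results

### 3.1 Weighted statistics and their efficiency

A *weighting* is a psd $k\times k$ matrix $A$ whose null space is spanned by $\mathbf 1$. Its *pair weights* are $a_{ls}=-A_{ls}$ for $l\ne s$, and they may have either sign. Define
$$T_A=\sum_l\frac{A_{ll}}{n_l(n_l-1)}\sum_{i\ne j}X_{li}^TX_{lj}+\sum_{l\ne s}A_{ls}\bar X_l^T\bar X_s=\sum_{l<s}a_{ls}T_{ls},$$
where $T_{ls}$ is the Chen–Qin statistic for groups $l$ and $s$. Under $H_0$ its variance is
$$\sigma_A^2=2\sum_l\frac{A_{ll}^2\operatorname{tr}\Sigma_l^2}{n_l(n_l-1)}+2\sum_{l\ne s}\frac{A_{ls}^2\operatorname{tr}(\Sigma_l\Sigma_s)}{n_ln_s}.$$
We estimate each trace by the trace of a product of two independent sample covariance matrices, splitting the group in halves when $l=s$. This gives $\hat\sigma_A$.

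A *product weighting* is $L(w)=\operatorname{diag}(w)-ww^T$ for a positive probability vector $w$. Up to scale, $T$ corresponds to $L(n_1/n,\dots,n_k/n)$, and $T_H$ corresponds to $H=kL(\mathbf 1/k)$.

Set $M_{ls}=\mu_l^T\mu_s$ and $G_{ls}=\operatorname{tr}(\Sigma_l\Sigma_s)/(\lambda_l\lambda_s)$. Let $\xi_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. The following lemma is a routine extension of the known power formulas.

**Lemma 3.1.** *Under (A1)–(A3),*
$$P(T_A\ge\xi_\alpha\hat\sigma_A)=\Phi\Big(-\xi_\alpha+\frac{n\langle A,M\rangle}{\sqrt2\,\|A\|_G}\Big)+o(1).$$
*The same holds if the test uses random weightings that converge in probability to $A$.*

The drift is linear in $n$, so the Pitman efficiency of $T_A$ to $T_B$ is
$$\operatorname{ARE}(A,B)=\frac{\langle A,M\rangle}{\langle B,M\rangle}\cdot\frac{\|B\|_G}{\|A\|_G}. \tag{2}$$
Let $e(A,B)$ be the infimum of (2) over all dimensions, all means violating $H_0$, and all covariance matrices. Let $e_c(A,B)$ be the infimum when the covariance matrices are required to commute. Both are unchanged by rescaling $A$ or $B$.

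Every value of (2) occurs under our assumptions. Indeed, replace $\Sigma_l$ by $\Sigma_l\otimes I_q$ and $\mu_l$ by $q^{1/4}n^{-1/2}\mu_l\otimes e_1$, and let $q\to\infty$. Then (A2) and (A3) hold, both drifts are positive constants, and (2) is unchanged.

The matrix $M$ is a sum of matrices $xx^T$, one for each coordinate. If the $\Sigma_l$ commute, simultaneous diagonalization writes $G$ as such a sum with all $x\ge0$. Therefore
$$e=\theta/\rho,\qquad e_c=\theta/\rho_c,$$
where
$$\theta=\min_{x\notin\mathbb R\mathbf 1}\frac{x^TAx}{x^TBx},\qquad \rho=\max_{0\ne G\in\mathcal K_k}\frac{\|A\|_G}{\|B\|_G},\qquad \rho_c^2=\max_{0\ne x\ge0}\frac{x^T(A\circ A)x}{x^T(B\circ B)x}.$$
The last maximum corresponds to $\Sigma_l=\lambda_lx_lI$, where $x_l=0$ is understood as a limit. Thus $e=e_c$ means that multiples of the identity are least favourable.

### 3.2 Least favourable covariance matrices

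**Theorem 1.** *If $k\le4$, or if $A$ and $B$ are product weightings, then $e(A,B)=e_c(A,B)$.*

*Suppose further that $\lambda_1\ge\cdots\ge\lambda_k$ and $(A,B)=(L(\lambda),H)$. Then $\rho^2$ is the largest $t$ for which some leading principal block of $t\,B\circ B-A\circ A$ annihilates a vector with positive entries. For $(A,B)=(H,L(\lambda))$ the same holds with trailing blocks.*

The exact range of the ARE of $T$ to $T_H$ therefore comes from $O(k)$ eigenvalue problems of order at most $k$. Other weightings behave differently.

**Theorem 2.**

*(a) Always $e\le e_c\le\sqrt k\,e$. The factor $\sqrt k$ can be replaced by $\sqrt2$ if $B$ has nonnegative pair weights, and by $\sqrt{k/(k-1)}$ if $B=H$.*

*(b) For $k=5$ there are weightings with nonnegative pair weights and $e_c>1.011\,e$.*

*(c) For every $\varepsilon\in(0,1)$ and $k=5^j$ with $j\ge2$, there are weightings with*
$$e_c\ge1-\varepsilon,\qquad e\le2\varepsilon^{-1}k^{-1/150}.$$

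A comparison restricted to commuting covariance matrices can thus overstate the guaranteed efficiency by a power of $k$.

### 3.3 Computability of the worst-case efficiency

The number $e_c$ is computable, since it is defined by optimization over $\mathbb R^k$. The next theorem rules out any such description of $e$. Here $k$ is part of the input.

**Theorem 3.**

*(a) Fix $\varepsilon\in(0,1/2)$. Suppose rational weightings $A,B$ are given, with the promise that $e(A,B)\ge1-\varepsilon$ or $e(A,B)\le\varepsilon$. No algorithm can always tell which holds.*

*(b) Fix a rational $c\in(0,1)$. No algorithm decides whether $e(A,H)\ge c$, even when $A$ has positive rational pair weights.*

Part (b) says, for example, that one cannot decide whether a proposed test is always at least 90% as efficient as $T_H$, which is also $T$ in a balanced design. In each fixed dimension the comparison is decidable by Tarski's theorem. Hence, by (a), the dimension in which a large loss first appears has no computable bound.

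### 3.4 Data-driven weights

A uniform guarantee becomes possible when the weights adapt to the covariance matrices. Let $\det_+A$ be the product of the $k-1$ positive eigenvalues of $A$. For a symmetric $G$ with nonnegative entries and positive diagonal, let $A^*(G)$ be the weighting that maximizes the strictly concave function
$$\log{\det}_+A-\tfrac12\|A\|_G^2. \tag{3}$$
Maximizing a determinant is the device behind John's ellipsoid and the type D tests of Isaacson (1951). The criterion in the next theorem is maximin efficiency, as in Abelson and Tukey (1963). Let $\hat G$ be formed from the trace estimators above, with $n_l/n$ in place of $\lambda_l$.

**Theorem 4.**

*(a) If $k\ge3$, every fixed weighting $A$ has $\inf_Be(A,B)=0$.*

*(b) For all covariance matrices, all means violating $H_0$ and all weightings $B$,*
$$\operatorname{ARE}(A^*(G),B)\ge\frac1{k-1}.$$
*For every $k$, no rule that chooses a weighting from the covariance matrices achieves a larger constant.*

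*(c) If $\Sigma_l=c_l\Sigma$, then $A^*(G)\propto L(w)$ with $w_l\propto\lambda_l/c_l$, the weights of Welch (1951). In this case the best constant is $(k-1)^{-1/2}$, and exactly the multiples of $A^*(G)$ achieve it.*

*(d) Assume (A1)–(A3) and that $\min_l\operatorname{tr}(\Sigma_l^2)/\tau$ is bounded away from zero. Then the test using $A^*(\hat G)$ has asymptotic level $\alpha$ and the same asymptotic power as the test using $A^*(G)$.*

Part (c) gives $T$ an optimality property: under equal covariance matrices, its weighting is the unique maximin efficient one.

## 4 Theoretical comparisons

We now consider one exceptional group and $k-1$ groups of equal size. This covers the designs in Section 4.1(ii) and simulation Case 2 of Cao, Park and He.

**Corollary 4.1.** *Let $k\ge3$, $\lambda_2=\cdots=\lambda_k=\nu$ and $\kappa=k\lambda_1$. Over all means and covariance matrices, the infimum and supremum of the ARE of $T$ to $T_H$ are, in some order,*
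$$\frac1\kappa\qquad\text{and}\qquad\lambda_1\sqrt{\frac{k^2-k-1}{(1-\nu)^2+(k-2)\nu^2}}.$$
*Under equal covariance matrices they are $r$ and $\kappa r$, where $r^2=(k-2+\kappa^{-2})/(k-1)$.*

**Table 1.** Range of the ARE of $T$ to $T_H$, from Corollary 4.1.

| Sample size ratios | Equal covariances | Arbitrary covariances |
|---|---|---|
| 70 : 15 : 15 | 0.78 to 1.64 | 0.48 to 1.81 |
| 80 : 10 : 10 | 0.77 to 1.84 | 0.42 to 1.98 |
| 110 : 10 : ⋯ : 10 ($k=10$) | 0.94 to 5.20 | 0.18 to 5.40 |

Under equal covariances, $T$ can gain much and lose little in these designs, in line with the findings of Cao, Park and He. This asymmetry disappears in the BF problem.

For $\kappa>1$, the worst case occurs when the large group is by far the noisiest and its mean is the average of the other means. If instead only the mean of the large group differs, as in their first simulation model, the ARE is at least one for all covariance matrices.

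## 5 Concluding remarks

For product weightings, the worst-case comparison of two tests reduces to scalar covariance matrices. For general weightings it depends on noncommutativity and cannot be computed, even roughly. The adaptive weighting (3) avoids this difficulty, because it only needs the one matrix $G$ at hand.

The examples with large gaps use very many groups, and by Theorem 2(a) they require some negative pair weights in the benchmark. We have not determined the best exponent in Theorem 2(c), which lies between $1/150$ and $1/2$. All our efficiency statements compare tests within the class $T_A$.

## Appendix

### A. Proof of Lemma 3.1

By (1), $\sigma_A^2\sim2n^{-2}\|A\|_G^2\asymp\tau/n^2$. Since $A\mathbf 1=0$,
$$T_A=\langle A,M\rangle+2\sum_{l\ne s}a_{ls}(\mu_l-\mu_s)^T(\bar X_l-\mu_l)+Z^TQZ,$$
where $Z$ stacks the $Z_{li}$. The middle term has variance $o(\tau/n^2)$ by (A2).

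We have $Q=\Gamma^T(C\otimes I_p)\Gamma$, where $\Gamma$ is block diagonal with blocks $\Gamma_l$, and $C$ is an $n\times n$ matrix with zero diagonal and entries $O(n^{-2})$. So $Q$ has zero diagonal and $2\operatorname{tr}Q^2=\sigma_A^2$. By (A3),
$$\|Q\|_{\rm op}=O\big(n^{-1}\max_l\|\Sigma_l\|_{\rm op}\big)=o(\sigma_A).$$
A quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments, is asymptotically normal when $\|Q\|_{\rm op}^2/\operatorname{tr}Q^2\to0$ (de Jong, 1987, Theorem 5.2). The trace estimators are unbiased with variance $o(\tau^2)$ (Cao, Park and He, proof of Lemma 3.1). Hence $\hat\sigma_A/\sigma_A\to1$ in probability, and the power formula follows.

Now let $\hat A\to A$ in probability. Since $T_{ls}-ET_{ls}=O_P(\sigma_A)$,
$$T_{\hat A}-\langle\hat A,M\rangle=T_A-\langle A,M\rangle+o_P(\sigma_A).$$
Also $\langle\hat A,M\rangle=\{1+o_P(1)\}\langle A,M\rangle$, because $A$ is positive definite on $\mathbf 1^\perp$. Finally $\hat\sigma_{\hat A}/\sigma_A\to1$ in probability. ∎

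### B. Proof of Theorem 1

The next lemma is due to Blekherman, Dey, Dunbar and Kocuk (2026). We include a proof for completeness.

**Lemma B.1.** *Let $N$ be copositive, with $N_{ls}\le N_{ls'}$ whenever $s<s'$ and $l\notin\{s,s'\}$. Then $N$ is the sum of a psd matrix and an entrywise nonnegative matrix.*

*Proof.* We use induction on $k$, the case $k=1$ being clear. If $N_{1k}\ge0$, the last row and column are nonnegative, and we apply the hypothesis to the remaining block.

Otherwise $N=\begin{pmatrix}a&-b^T\\-b&N'\end{pmatrix}$ with $b$ positive and nonincreasing, and copositivity forces $a>0$. Evaluating $N$ at $(b^Ty/a,\,y)$ for $y\ge0$ shows that $N'-bb^T/a$ is copositive. It has the same ordering property, so the hypothesis applies to it. Finally, $N$ is $0\oplus(N'-bb^T/a)$ plus a psd matrix of rank one. ∎

The matrix $N=\rho_c^2\,B\circ B-A\circ A$ is copositive. If it decomposes as in Lemma B.1, then $\langle N,G\rangle\ge0$ on $\mathcal K_k$, and so $\rho=\rho_c$. For $k\le4$, every copositive matrix has such a decomposition (Diananda, 1962).

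For $A=L(w)$ and $B=L(v)$, order the groups so that $r_l=w_l/v_l$ is nonincreasing, and put $D=\operatorname{diag}(v_l^{-2})$. The off-diagonal entries of $DND$ are $\rho_c^2-r_l^2r_s^2$. Lemma B.1 decomposes $DND$, and hence $N$.

For the second assertion, note that $x^T(H\circ H)x$ is symmetric in the coordinates of $x$, while
$$x^T\{L(\lambda)\circ L(\lambda)\}x=\sum_l\lambda_l^2(1-\lambda_l)^2x_l^2+\sum_{l\ne s}\lambda_l^2\lambda_s^2x_lx_s .$$
If $\lambda_l\ge\lambda_s$, then $\lambda_l(1-\lambda_l)\ge\lambda_s(1-\lambda_s)$, because $\lambda_l+\lambda_s\le1$. If also $0\le x_l<x_s$, exchanging $x_l$ and $x_s$ therefore cannot decrease this form.

Thus some maximizer defining $\rho_c$ is nonincreasing for $(L(\lambda),H)$, and nondecreasing for $(H,L(\lambda))$. The first-order condition on its support gives the required null vector with $t=\rho_c^2$. Conversely, every $t$ with such a null vector is a value of the ratio being maximized. ∎

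### C. Proof of Theorem 2

The definitions of $\rho$ and $\rho_c$ make sense for all psd $A,B$ such that $B$ has positive diagonal. The key fact is that $\rho$ is exactly multiplicative. Dinur, Steurer and Vidick (2015) used an analogous multiplicative quantity for the parallel repetition of games.

**Lemma C.1.** *For weightings $A,B$, we have $\rho(A^{\otimes j},B^{\otimes j})=\rho(A,B)^j$. If both have nonnegative pair weights, then also $\rho_c(A^{\otimes j},B^{\otimes j})\le\rho_c(A,B)^j$.*

*Proof.* Choose psd matrices $U_l$ with $\operatorname{tr}U_lU_s=A_{ls}^2$, for example $U_l=A^{1/2}e_le_l^TA^{1/2}$. Choose $V_l$ likewise for $B$. The definition of $\rho$ gives
$$\Big\|\sum_lU_l\otimes Y_l\Big\|_F\le\rho\,\Big\|\sum_lV_l\otimes Y_l\Big\|_F\quad\text{for all psd }Y_l. \tag{4}$$
If $G$ arises from psd matrices $Y_{l_1\dots l_j}$, then
$$\|A^{\otimes j}\|_G=\Big\|\sum U_{l_1}\otimes\cdots\otimes U_{l_j}\otimes Y_{l_1\dots l_j}\Big\|_F .$$
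Replace $U$ by $V$ in one tensor factor at a time. At each step the coefficient of $U_l$ is a sum of tensor products of psd matrices, so (4) applies. This gives the upper bound $\rho^j$. The tensor power of a maximizing $G$ gives equality.

With nonnegative pair weights, $A_{ll}^2\ge\sum_{s\ne l}a_{ls}^2$. So $A\circ A$ is $\sum_{l<s}a_{ls}^2(e_l+e_s)(e_l+e_s)^T$ plus a nonnegative diagonal matrix. It is therefore a Gram matrix of nonnegative vectors, and we can choose the $U_l$ diagonal. The same holds for the $V_l$. For diagonal $Y$'s, every coefficient in the replacement argument is then diagonal, so each step costs only $\rho_c$. ∎

**Lemma C.2.** *Let $A_0,B_0$ be weightings, $\rho_0=\rho(A_0,B_0)$, $j\ge2$ and $K>0$. With $\delta=\min_l\{(B_0)_{ll}\}^j$ and $H$ of the appropriate order, put*
$$B=B_0^{\otimes j}+\delta H,\qquad A=B+KA_0^{\otimes j}.$$
*Then $A$ and $B$ are weightings, and*
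$$\frac1{1+K\rho_0^{\,j}}\le e(A,B)\le\frac2{K\rho_0^{\,j}}.$$
*If $A_0,B_0$ have nonnegative pair weights, then also $e_c(A,B)\ge\{1+K\rho_c(A_0,B_0)^j\}^{-1}$.*

*Proof.* Both matrices annihilate $\mathbf 1$ and dominate $\delta H$, so they are weightings. The matrix $A_0^{\otimes j}$ annihilates a nonconstant vector, so $\theta(A,B)=1$.

By (1), $\|\delta H\|_G\le\|\delta I\|_G\le\|B_0^{\otimes j}\|_G$. Monotonicity and the triangle inequality then give
$$\|B_0^{\otimes j}\|_G\le\|B\|_G\le2\|B_0^{\otimes j}\|_G,\qquad K\|A_0^{\otimes j}\|_G\le\|A\|_G\le\|B\|_G+K\|A_0^{\otimes j}\|_G .$$
Now apply Lemma C.1. ∎

*Part (a).* Given $G$, put $x_l=\sqrt{G_{ll}}$, so that $G_{ls}\le x_lx_s$. Suppose that $x^T(B\circ B)x\le\beta\sum_lB_{ll}^2x_l^2$. Then
$$\|A\|_G^2\le x^T(A\circ A)x\le\rho_c^2\,x^T(B\circ B)x\le\rho_c^2\,\beta\,\|B\|_G^2 .$$
We can take $\beta=k$, because $B_{ls}^2\le B_{ll}B_{ss}$. Since $2x_lx_s\le x_l^2+x_s^2$, we can also take $\beta=\max_l\sum_sB_{ls}^2/B_{ll}^2$. This is at most $2$ for nonnegative pair weights, and equals $k/(k-1)$ for $H$.

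*Part (b).* Index the groups modulo 5. Let $A_0$ have pair weight 1 on neighbours and 0 on other pairs. Let $B_0$ have pair weight 1 on neighbours and 8 on other pairs. Their diagonal entries are 2 and 18, and
$$x^T(B_0\circ B_0-65\,A_0\circ A_0)x=64\Big\{\Big(\sum_lx_l\Big)^2-4\sum_lx_lx_{l+1}\Big\}.$$
The expression in braces is Horn's form (Hall and Newman, 1963). It equals
$$(x_1-x_2+x_3-x_4+x_5)^2+4x_2x_5+4x_1(x_4-x_5).$$
Rotating the indices so that $x_5$ is smallest shows that it is nonnegative for $x\ge0$. It vanishes at $e_1+e_2$, so $\rho_c^{-2}=65$.

Following Fawzi et al. (2015), let $Y_l$ be the projection onto the line at angle $4\pi l/5$ in $\mathbb R^2$. Then $G_{ll}=1$, $G_{l,l+1}=(3+\sqrt5)/8$ and $G_{l,l+2}=(3-\sqrt5)/8$. Hence
$$\rho^{-2}\le\frac{\|B_0\|_G^2}{\|A_0\|_G^2}=\frac{1491-63\sqrt5}{19+\sqrt5}<63.58,$$
and $e_c/e=\rho/\rho_c>1.011$.

*Part (c).* Apply Lemma C.2 to this pair with $K=\varepsilon\rho_c^{-j}$, and use $1.011>5^{1/150}$. ∎

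### D. Proof of Theorem 3

We use the theorem MIP\*=RE of Ji et al. (2020) in the following form. There is an algorithm that turns a Turing machine into finite sets of questions $x$ and answers $a$, and a set $F$ of quadruples $(x,a,y,b)$, with two properties.

- **(G1)** If the machine halts, then for every $\eta>0$ there are Hermitian projections $P_{xa}$ of some order $d$, with $\sum_aP_{xa}=I$ for each $x$, such that $\sum_F\operatorname{tr}(P_{xa}P_{yb})<\eta d$.
- **(G2)** If it does not halt, then $\sum_F\psi^*(E_{xa}\otimes E_{yb})\psi\ge1/2$ for every $d$, every unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$, and all psd $E_{xa}$ with $\sum_aE_{xa}=I$ for each $x$.

Here $F$ consists of the losing quadruples of their game whose question pair has positive probability. The game has synchronous value 1 in the halting case and entangled value at most $1/2$ otherwise; see Goldbring and Hart (2020, Theorem 3.4). The matrix form (G1) follows from Kim, Paulsen and Schafhauser (2018, Theorem 3.6).

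The next lemma adapts the construction of Sikora and Varvitsiotis (2017).

**Lemma D.1.** *From a Turing machine one can compute a rational symmetric matrix $C$, of some order $m$, such that*
$$\delta_C=\min\{\langle C,G\rangle:\ G\in\mathcal K_m,\ \operatorname{tr}G=1\}$$
*is zero if the machine halts and positive otherwise.*

*Proof.* Index the psd matrices $Y_{xa}$ by question and answer, and put $R_x=\sum_aY_{xa}$ and $R=R_1$. Define $C$ by
$$\langle C,G\rangle=\sum_x\|R_x-R\|_F^2+\sum_F\operatorname{tr}(Y_{xa}Y_{yb})\ \ge0 .$$
If the machine halts, take for $Y_{xa}$ the real representation of $P_{xa}$, of order $2d$. Then $\langle C,G\rangle<2d\eta$ and $\operatorname{tr}G\ge2d$, so $\delta_C=0$.

Conversely, suppose $\delta_C=0$. Take a sequence of positive definite families with $\operatorname{tr}G=1$ and $\langle C,G\rangle\to0$. Since $\sum_x\|R_x\|_F^2\ge\operatorname{tr}G$, the norm $\|R\|_F$ stays away from zero, and we rescale so that it equals one. Put
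$$E_{xa}=R_x^{-1/2}Y_{xa}R_x^{-1/2},\qquad\psi=\operatorname{vec}R .$$
These are admissible in (G2).

Let $D=R^{1/2}-R_x^{1/2}$ and $S=R^{1/2}+R_x^{1/2}$. Then $R-R_x=(DS+SD)/2$ and $-S\preceq D\preceq S$. In an eigenbasis of $D$, the diagonal entries of $R-R_x$ are $D_{ii}S_{ii}$, with $S_{ii}\ge|D_{ii}|$. Hence $\operatorname{tr}D^4\le\|R-R_x\|_F^2\to0$. Hölder's inequality for Schatten norms now gives
$$\|R^{1/2}E_{xa}R^{1/2}-Y_{xa}\|_F\le(\operatorname{tr}D^4)^{1/4}\big(\|R\|_F^{1/2}+\|R_x\|_F^{1/2}\big)\to0 .$$
Therefore
$$\psi^T(E_{xa}\otimes E_{yb})\psi=\operatorname{tr}(E_{xa}RE_{yb}R)=\operatorname{tr}(Y_{xa}Y_{yb})+o(1),$$
which tends to zero on $F$. By (G2), the machine halts. ∎

We next build $C$ into a weighting. The obstacle is that the diagonal of a weighting is determined by its pair weights. We gain the missing freedom by adding $h\ge2$ auxiliary groups to $m$ main groups.

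Let $k=m+h$ and $B=kH$, so that all pair weights of $B$ equal 1. For $l\le m$, define $z_l$ by
$$hz_l+\sum_{s\le m,\ s\ne l}C_{ls}=\frac{C_{ll}}{k-1}.$$
For $t\in(0,1)$ and $\eta>0$, let $A(t,\eta)$ have pair weights
$$a_{ls}=\begin{cases}1-\eta C_{ls},&l<s\le m,\\ 1-\eta z_l,&l\le m<s,\\ t,&m<l<s.\end{cases}$$
Call $(t,\eta)$ *admissible* if all these weights are positive. In that case $A(t,\eta)$ is a weighting.

**Lemma D.2.** *If the machine halts, then $\rho(A(t,\eta),B)\ge1$ for every admissible pair. Otherwise, for each $t_1<1$ and all sufficiently small $\eta$, we have $\rho(A(t,\eta),B)<1$ for all $t\in(0,t_1]$.*

*Proof.* Write $A=A(t,\eta)$ and $N=B\circ B-A\circ A$. For $l\le m$ we have $A_{ll}=k-1-\eta C_{ll}/(k-1)$. Consequently:

- the main block of $N$ equals $2\eta C+O(\eta^2)$ and is entrywise at most $2\eta C$;
- the mixed entries are $O(\eta)$;
- the auxiliary block has off-diagonal entries $1-t^2>0$ and diagonal entries at least $1-t-O(\eta)$.

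If the machine halts, pad a minimizer from Lemma D.1 with zeros. Then $\langle N,G\rangle\le0$, so $\rho\ge1$.

Otherwise, take $0\ne G\in\mathcal K_k$, and let $u^2$ and $v^2$ be the traces of its main and auxiliary blocks. Its mixed entries are at most $uv$, so
$$\langle N,G\rangle\ge\{2\eta\delta_C-O(\eta^2)\}u^2-O(\eta)uv+\{1-t_1-O(\eta)\}v^2 .$$
The implied constants do not depend on $G$ or $t$. For small $\eta$ this quadratic form is positive definite, so $\rho<1$. ∎

For each part of Theorem 3, we show that an algorithm would yield a search that stops exactly when the machine does not halt. This would solve the halting problem.

*Part (a).* Take $h=2$ and a rational $K\ge2/\varepsilon$. Apply Lemma C.2 to the base pair $(A(t,\eta),B)$, for all rational admissible $(t,\eta)$ and all $j\ge2$. If the machine halts, every resulting pair has $e\le\varepsilon$. If not, some base pair has $\rho_0<1$, and then $e\ge1-\varepsilon$ for large $j$. Run the algorithm on all these pairs in an interleaved fashion, and stop when it reports $e\ge1-\varepsilon$ for one of them.

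*Part (b).* Choose $h\ge2$ with $m/k<c$. Search for a rational admissible pair such that
$$\theta(A(t,\eta),B)<c\le e(A(t,\eta),B). \tag{5}$$
The first inequality is decidable, since it says that $A(t,\eta)-cB$ is not psd. The algorithm would decide the second. As $e=\theta/\rho$, (5) forces $\rho<1$, so the search never stops if the machine halts.

Suppose the machine does not halt. The matrix $B-A(t,0)$ is $(1-t)h$ times the projection onto contrasts among the auxiliary groups. So $\theta(A(t,0),B)=(m+ht)/k$. Choose $0<t_0<t_1<1$ at which this value is respectively below and above $c$.

For a small rational $\eta$ these two inequalities persist, and $\bar\rho=\max_{t_0\le t\le t_1}\rho<1$ by Lemma D.2 and continuity. Again by continuity, some rational $t\in(t_0,t_1)$ has $c\bar\rho<\theta<c$. This pair satisfies (5). ∎

### E. Proof of Theorem 4

*Part (a).* Take $b=e_2-e_3$, $B=bb^T+\delta H$, $M=bb^T$ and $G=e_1e_1^T$. Then $\|B\|_G\le\delta$, $\|A\|_G=A_{11}>0$ and $\langle B,M\rangle\ge4$. So (2) tends to zero with $\delta$.

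*Part (b).* By the first inequality in (1), the superlevel sets of (3) are compact sets of weightings, locally uniformly in $G$. Hence $A^*=A^*(G)$ exists, is unique and is continuous in $G$. Write $(A^*)^+$ for its Moore–Penrose inverse. The first-order condition is
$$\operatorname{tr}\{(A^*)^+B\}=\langle A^*,B\rangle_G\quad\text{for all symmetric }B\text{ with }B\mathbf 1=0 .$$
Taking $B=A^*$ gives $\|A^*\|_G^2=k-1$.

For a weighting $B$, the eigenvalues of $(A^*)^+B$ are nonnegative, so the largest is at most the trace. With the Cauchy–Schwarz inequality, this gives
$$B\preceq\langle A^*,B\rangle_G\,A^*\preceq\sqrt{k-1}\,\|B\|_G\,A^*=(k-1)\frac{\|B\|_G}{\|A^*\|_G}A^* .$$
Pairing with $M$ proves the bound.

For sharpness, take $\Sigma_l=\lambda_l(e_le_l^T+\delta I)$ for $l<k$ and $\Sigma_k=\lambda_k\delta I$, in dimension $k-1$. Then $G_{ll}\ge1$ for $l<k$, and $G\to\operatorname{diag}(1,\dots,1,0)$ as $\delta\to0$. For $u\in\{\pm1\}^{k-1}$, put
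$$x=(u,0),\qquad b=\Big(u,-\sum_lu_l\Big),\qquad B=bb^T+\delta H .$$
Then $x^TBx/\|B\|_G\to(k-1)^{3/2}$ for each $u$. For any weighting $A$, the average of $x^TAx$ over $u$ is
$$\sum_{l<k}A_{ll}\le\sqrt{k-1}\,\|A\|_G .$$
So for some $u$, the ARE at $M=xx^T$ is at most $(k-1)^{-1}+o(1)$, with an error that does not depend on $A$.

*Part (c).* Here $G=xx^T$ with $x_l\propto c_l/\lambda_l$. Put $D=\operatorname{diag}(x)$ and $\tilde A=D^{1/2}AD^{1/2}$, and let $\Pi$ project onto the orthogonal complement of $D^{-1/2}\mathbf 1$. As $A$ ranges over weightings, $\tilde A$ ranges over psd matrices with the same range as $\Pi$. Moreover $\|A\|_G=\|\tilde A\|_F$, and $\det_+\tilde A/\det_+A$ is constant. So (3) is maximized at $\tilde A=\Pi$, which gives $A^*\propto L(w)$.

Let $\zeta$ be the smallest positive eigenvalue of $\tilde A$, with unit eigenvector $v$. Since $\tilde A\succeq\zeta\Pi$ and $\tilde B\preceq\|\tilde B\|_F\Pi$, we have $\operatorname{ARE}(A,B)\ge\zeta/\|\tilde A\|_F$. This value is approached with $M=D^{1/2}vv^TD^{1/2}$ and $\tilde B\to vv^T$. It is at most $(k-1)^{-1/2}$, with equality exactly when $\tilde A\propto\Pi$.

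*Part (d).* Every subsequence has a further subsequence along which $G/\tau$ converges to some $G_0$ with positive diagonal. Along it, $\hat G/\tau\to G_0$ in probability, and $\hat G$ has nonnegative entries. By continuity, $A^*(G/\tau)$ and $A^*(\hat G/\tau)$ both converge to $A^*(G_0)$, the latter in probability. Rescaling $G$ only rescales $A^*(G)$, which leaves the test unchanged. Lemma 3.1 completes the proof. ∎

### F. Proof of Corollary 4.1

Put $A=L(\lambda)/\nu$. Its first row is $\kappa$ times that of $H$. Its other diagonal entries are $1-\nu$ and its other off-diagonal entries are $-\nu$. It has eigenvalue $\kappa$ on $He_1$, and eigenvalue 1 on contrasts among groups $2,\dots,k$. So the first factor in (2) ranges between 1 and $\kappa$.

Let $U$ and $V$ be the sums of the diagonal and off-diagonal entries of $G$ within groups $2,\dots,k$. Then $0\le V\le(k-2)U$. Hence $\|A\|_G^2/\|H\|_G^2$ is a weighted average of
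$$\kappa^2,\qquad r_1^2=\frac{k^2(1-\nu)^2}{(k-1)^2},\qquad r_2^2=\frac{k^2\{(1-\nu)^2+(k-2)\nu^2\}}{k^2-k-1}.$$
These values occur at $G=xx^T$ for $x=e_1$, $e_2$ and $\mathbf 1-e_1$, respectively.

The Rayleigh quotient $r_1=A_{22}/H_{22}$ lies between 1 and $\kappa$. Also $r_2$ lies between $r_1$ and $k\nu$, and $k\nu$ and $\kappa$ are on opposite sides of 1. So $r_1$ lies between $r_2$ and $\kappa$, and the extremes of (2) are $1/\kappa$ and $\kappa/r_2$.

Under equal covariance matrices we may take $G=xx^T$ with $x_l=1/\lambda_l$. Then $\|L(\lambda)\|_G^2=k-1$. Since $H\operatorname{diag}(x)H=L(\lambda)^+$, we also have $\|H\|_G^2=\nu^{-2}(k-2+\kappa^{-2})$. Thus $\|H\|_G/\|A\|_G=r$. ∎
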